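\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Expansion points of gramian based model order reduction with a truncated SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate balancing with Runge-Kutta approximations of the gramians is known to match moments when no singular value is discarded. We treat the truncated method for stable single-input single-output systems and positive quadrature weights. For every order $r$ the reduced system interpolates an explicit perturbation of the original system at the zeros (poles excepted) of a polynomial built from the Butcher tableaus and the singular vectors. The original system itself need not be interpolated anywhere in the closed right half-plane. For symmetric systems and algebraically stable methods, however, an explicit condition on the singular value gap and the quadrature error guarantees exactly $2r$ expansion points there, close to those zeros and to the mirrored reduced poles. A local version holds for nonsymmetric systems, given a gap, accurate gramians and a lower bound on the discarded subsystem.
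\end{abstract}

\section{Introduction}\label{sec:intro}
Let
\begin{equation}\label{eq:lti}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\end{equation}
be a minimal system with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$. We assume that it is stable, so that the spectrum of $A$ lies in the open left half-plane. Matrices $V,W\in\mathbb C^{n\times r}$ with $W^\HH V=I$ define the reduced system
\begin{equation}\label{eq:proj}
\hat A=W^\HH AV,\qquad \hat B=W^\HH B,\qquad \hat C=CV.
\end{equation}
The two transfer functions are $G(z)=C(zI-A)^{-1}B$ and $\hat G(z)=\hat C(zI-\hat A)^{-1}\hat B$.

Bertram and Faßbender \cite{BF20} obtain $V$ and $W$ from the singular value decomposition (SVD) of $Z_\oo^\HH Z_\cc$, where $Z_\cc$ and $Z_\oo$ are approximate gramian factors computed by Runge-Kutta methods with positive weights. Their main result \cite[Thm.~3.1]{BF20} assumes two observability conditions on the tableaus, and that $Z_\oo^\HH Z_\cc$ is regular and all its singular values are kept. It states that $\hat G$ then interpolates $G$ at the reciprocal eigenvalues of the tableau matrices scaled by the step sizes, conjugated in the case of $Z_\oo$. In their conclusion they ask for the expansion points when the SVD is truncated. We give an answer in three parts.

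First, their theorem extends to every order $r$, without the observability and regularity assumptions (Theorem~\ref{thm:main}). The reduced system interpolates an explicitly perturbed system at the zeros of an explicit polynomial $\chi$, provided these are not eigenvalues of either system matrix. Measured with the gramian factors, the perturbation is bounded by a multiple of the first discarded singular value. It vanishes in the situation of \cite{BF20}.

Second, the perturbation cannot be dispensed with (Theorem~\ref{thm:loss}). Suppose that one real method is used for both gramians and that its tableau has no eigenvalue with negative real part. Then the zeros of $G-\hat G$ in the closed right half-plane can be prescribed almost freely while $Z_\oo^\HH Z_\cc$ and the truncated model stay fixed. There may be no such zero at all.

Third, under additional assumptions we locate the expansion points of $G$ itself (Theorem~\ref{thm:loc}). For $A=A^\T$, $C=B^\T$ and an algebraically stable method, one inequality involving only $G(0)$ and the computed singular values implies that there are exactly $2r$ of them in the closed right half-plane. They lie near the zeros of $\chi$ and near the mirrored poles of $\hat G$, in a region whose size is optimal up to a constant. For nonsymmetric systems with a gap and accurate gramians we prove the corresponding local count where the discarded subsystem is not too small.

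\subsection{Balanced truncation}\label{sec:bt}
The gramians $\mathcal P$, $\mathcal Q$ and the cross gramian $\mathcal X=\int_0^\infty e^{At}BCe^{At}\,\mathrm dt$ solve
\[
A\mathcal P+\mathcal PA^\T=-BB^\T,\qquad A^\T\mathcal Q+\mathcal QA=-C^\T C,\qquad A\mathcal X+\mathcal XA=-BC.
\]
The square roots $\sigma_1\ge\dots\ge\sigma_n$ of the eigenvalues of $\mathcal{PQ}$ are the Hankel singular values. In balanced coordinates $\mathcal P=\mathcal Q=\diag(\sigma_j)$, and balanced truncation keeps the first $r$ states. We use three classical facts, see also \cite{Ant05}. The last two do not need minimality.
\begin{itemize}
\item[(F1)] If $\sigma_r>\sigma_{r+1}$, the two subsystems formed by the first $r$ and by the last $n-r$ balanced states are stable and balanced \cite{PS82}.
\item[(F2)] $|G(z)|\le2\sum_j\sigma_j$ for $\Real z\ge0$ \cite{Glo84}.
\item[(F3)] $\mathcal X^2=\mathcal{PQ}$ \cite{FN83}.
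\end{itemize}

\subsection{Rational interpolation}\label{sec:ri}
A zero of $G-\hat G$ of order $k$ is called an \emph{expansion point} of multiplicity $k$. At such a point $k$ moments are matched. If $G(z)-\hat G(z)=O(z^{-k-1})$ as $z\to\infty$, then $k$ Markov parameters are matched. Points are always counted with multiplicity.

Almost every reduced system is an interpolant at suitable points \cite{GVV03}, so the task is to find these points. Opmeer \cite{Opm12} did so for balanced POD with particular integrators and all snapshots retained. Kawano, Ionescu and Iftime \cite{KII23} realize balanced truncation within time-domain moment matching. Closest to our third result is the work of Zulfiqar, Song, Xiao and Sreeram \cite{ZSXS24}. They observe that balanced truncation nearly satisfies Hermite conditions at the mirrored reduced poles if the discarded singular values are negligible. A small error at a point does not imply a zero nearby, and it is the existence, number and position of the zeros that we study.

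Write $F^\#(z)=F(\bar z)^\HH$, put $\hat x(z)=(zI-\hat A)^{-1}\hat B$ and define the defect
\[
d_\cc(z)=B-(zI-A)V\hat x(z).
\]
Let $d_\oo$ be the defect of the dual system $(A^\HH,C^\HH,B^\HH)$, with $V$ and $W$ exchanged. We have $W^\HH d_\cc=0$ and $d_\oo^\#=C-\hat C(zI-\hat A)^{-1}W^\HH(zI-A)$. This gives the standard identities
\begin{equation}\label{eq:err}
G-\hat G=C(zI-A)^{-1}d_\cc=d_\oo^\#\,(zI-A)^{-1}d_\cc,
\end{equation}
which also hold for complex or unstable systems. In coordinates with $V=W=[I,0]^\T$, and with $A,B,C$ partitioned accordingly, they read
\begin{equation}\label{eq:errblock}
G-\hat G=\bigl(C_2+C_1(zI-A_{11})^{-1}A_{12}\bigr)\Delta^{-1}\bigl(B_2+A_{21}\hat x\bigr),
\end{equation}
where $\Delta=zI-A_{22}-A_{21}(zI-A_{11})^{-1}A_{12}$.

\subsection{Organization of paper}
Section~\ref{sec:quad} recalls the quadrature and derives the properties of the factors that we need. Section~\ref{sec:abt} contains the interpolation theorem for the truncated method and shows its limits. The expansion points of the original system are located in Section~\ref{sec:loc}. Section~\ref{sec:connect} relates the results to other methods, and Section~\ref{sec:ex} examines the assumptions on examples. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\succeq$ is the semidefinite order.

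\section{Gramian quadrature}\label{sec:quad}
\subsection{Approximating the gramian via Runge-Kutta methods}
A \emph{scheme} consists of $\Lambda\in\mathbb C^{s\times s}$, $\beta\in\mathbb C^s$, a vector $\tilde\beta\in\mathbb R^s$ of positive weights and step sizes $\omega_1,\dots,\omega_N>0$. As in \cite{BF20} we require $\omega_j\mu\lambda\ne1$ for all eigenvalues $\mu$ of $\Lambda$ and $\lambda$ of $A$, so that the equations below have unique solutions. Let $\one$ denote a vector of ones. Starting from $h_0=B$, Algorithm~1 of \cite{BF20} computes
\[
\mathcal H_j=h_{j-1}\one^\T+\omega_jA\mathcal H_j\Lambda^\T,\qquad h_j=h_{j-1}+\omega_jA\mathcal H_j\beta,\qquad j=1,\dots,N.
\]
It returns $Z=[\mathcal H_1,\dots,\mathcal H_N]D^{1/2}$ with $D=\diag(\omega_1\tilde\beta,\dots,\omega_N\tilde\beta)$, and $ZZ^\HH$ serves as an approximation of $\mathcal P$.

Let $\hat\Lambda^\T$ be block upper triangular with diagonal blocks $\omega_j\Lambda^\T$ and blocks $\omega_i\beta\one^\T$ in the positions $(i,j)$, $i<j$. Inserting $h_{j-1}=B+\sum_{i<j}\omega_iA\mathcal H_i\beta$ gives, as in \cite[Sec.~2.3]{BF20},
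\begin{equation}\label{eq:stein}
Z=Bb+AZM,\qquad M=D^{-1/2}\hat\Lambda^\T D^{1/2},\qquad b=\one^\T D^{1/2}.
\end{equation}

\subsection{The space spanned by the factor $Z$}
The observability assumption of \cite{BF20} is equivalent to observability of $(M,b)$. It can always be achieved by removing redundant columns. Put $f(\lambda)=b(I-\lambda M)^{-1}$. Since $f=b+\lambda fM$, uniqueness in \eqref{eq:stein} shows that
\begin{equation}\label{eq:Zf}
Zt=(ft)(A)B\qquad\text{for all vectors }t.
\end{equation}

\begin{lemma}\label{lem:span}
Let the $m$ columns of $J$ be an orthonormal basis of the orthogonal complement of $\mathcal N=\{t: ft\equiv0\}$. Replacing $(Z,M,b)$ by $(ZJ,J^\HH MJ,bJ)$ preserves $ZZ^\HH$ and the equation $Z=Bb+AZM$, and makes $(M,b)$ observable. Afterwards the entries of $f$ form a basis of
\[
\{p/q:\ p\text{ polynomial},\ \deg p<m\},\qquad q(\lambda)=\det(I-\lambda M).
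\]
\end{lemma}
\begin{proof}
The space $\mathcal N$ is the unobservable subspace of $(M,b)$. It is invariant under $M$, so the eigenvalues of $J^\HH MJ$ are among those of $M$. We have $f=fJJ^\HH$ and, by \eqref{eq:Zf}, $Z=ZJJ^\HH$. Multiplying \eqref{eq:stein} and $f=b+\lambda fM$ by $J$ therefore gives the same equations for the new data, with $fJ$ in place of $f$. The $m$ entries of $fJ$ are linearly independent, which is observability. By Cramer's rule they lie in the stated space, which has dimension $m$.
\end{proof}

From now on this replacement is understood, with $J$ real for a real scheme. The $m$ \emph{nodes} of the scheme are the zeros of $q$ together with $\infty$, counted $m-\deg q$ times. Each node is the reciprocal of an eigenvalue of some $\omega_j\Lambda$.

By observability $\left[\begin{smallmatrix}M\\ b\end{smallmatrix}\right]$ has full column rank. We fix a column which completes it to a regular matrix and write
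\[
K=\begin{bmatrix}M&k_1\\ b&k_2\end{bmatrix},\qquad K^{-1}=\begin{bmatrix}S&g\\ \rho&\gamma\end{bmatrix},\qquad w=AZk_1+Bk_2.
\]
The matrix $K$ does not depend on the system. From $[Z,w]=[AZ,B]K$ we get
\begin{equation}\label{eq:arnoldi}
AZ=ZS+w\rho,\qquad B=Zg+\gamma w.
\end{equation}
If $M$ is regular we choose $k_1=0$ and $k_2=1$. Then $S=M^{-1}$, $\rho=-bM^{-1}$, $g=0$, $\gamma=1$ and $w=B$.

\subsection{Algebraically stable schemes}
We call a scheme \emph{algebraically stable} if it is real, $\tilde\beta=\beta$ and
\begin{equation}\label{eq:algstab}
\diag(\beta)\Lambda+\Lambda^\T\diag(\beta)-\beta\beta^\T\succeq0.
\end{equation}
Examples are the backward Euler, Gauß-Legendre, Radau IA and Radau IIA methods \cite[Sec.~IV.12]{HW96}. The next lemma is a variant of the residual formula in \cite[Thm.~2]{BF19}.

\begin{lemma}\label{lem:algstab}
For an algebraically stable scheme $M$ is regular, and with $u=B+Z\rho^\T$
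\[
\R:=AZZ^\T+ZZ^\T A^\T+BB^\T\succeq uu^\T.
\]
\end{lemma}
\begin{proof}
The matrix $\hat\Lambda^\T D+D\hat\Lambda-D\one\one^\T D$ is block diagonal, and its blocks are $\omega_j^2$ times the matrix in \eqref{eq:algstab}. Hence $M+M^\T\succeq b^\T b$, and this survives the replacement of Lemma~\ref{lem:span}. If $Mt=0$, then $bt=0$, and so $t=0$ by observability. Thus $M$ is regular, and $S+S^\T-\rho^\T\rho=S^\T(M+M^\T-b^\T b)S\succeq0$. Finally, \eqref{eq:arnoldi} gives $\R=uu^\T+Z(S+S^\T-\rho^\T\rho)Z^\T$.
\end{proof}

\section{Approximate balanced truncation}\label{sec:abt}
Algorithm~\ref{alg:abt} is the method under study. For $r=\rank(Z_\oo^\HH Z_\cc)$ it is Algorithm~2 of \cite{BF20}. The subscripts $\cc$ and $\oo$ distinguish the quantities of the two schemes. The replacement of Lemma~\ref{lem:span} changes neither the nonzero singular values nor $V$ and $W$, so it is needed in the analysis only.

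\begin{algorithm}[ht]
\caption{Approximate balanced truncation}\label{alg:abt}
\begin{algorithmic}[1]
\Input system \eqref{eq:lti}, two schemes, order $r$ with $1\le r\le\rank(Z_\oo^\HH Z_\cc)$
\Output reduced system $\hat A,\hat B,\hat C$
\State compute $Z_\cc\in\mathbb C^{n\times m_\cc}$ from $(A,B)$ and $Z_\oo\in\mathbb C^{n\times m_\oo}$ from $(A^\T,C^\T)$
\State compute the SVD $Z_\oo^\HH Z_\cc=U_1\Sigma_1T_1^\HH+U_2\Sigma_2T_2^\HH$ with $\Sigma_1=\diag(\sigma_1,\dots,\sigma_r)$ and unitary $U=[U_1,U_2]$, $T=[T_1,T_2]$
\State return \eqref{eq:proj} with $V=Z_\cc T_1\Sigma_1^{-1/2}$ and $W=Z_\oo U_1\Sigma_1^{-1/2}$
\end{algorithmic}
\end{algorithm}

From here on $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $Z_\oo^\HH Z_\cc$, continued by zeros. Note that
\begin{equation}\label{eq:biorth}
W^\HH Z_\cc=\Sigma_1^{1/2}T_1^\HH,\qquad V^\HH Z_\oo=\Sigma_1^{1/2}U_1^\HH.
\end{equation}

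\subsection{Moment matching at the truncated nodes}
With $M_{ij}=T_i^\HH M_\cc T_j$ define the polynomial
\[
\chi_\cc(z)=\det\begin{bmatrix}I-zM_{11}&-zM_{12}\\ M_{21}&M_{22}\end{bmatrix}
\]
of degree at most $r$. Define $\chi_\oo$ in the same way from $M_\oo$ and $U$, and put $\chi=\chi_\cc\chi_\oo^\#$. We call the zeros of $\chi$ the \emph{truncated nodes}. If $M_{22}$ is regular, the zeros of $\chi_\cc$ are the reciprocals of the nonzero eigenvalues of $M_{11}-M_{12}M_{22}^{-1}M_{21}$. So truncation replaces the tableau by a Schur complement.

\begin{lemma}\label{lem:defect}
With $\xi=\Sigma_1^{-1/2}\hat x(z)$ and $\phi_\cc(z)=\gamma_\cc+\rho_\cc T_1\xi$ we have
\begin{align}
d_\cc(z)&=\phi_\cc(z)(I-VW^\HH)w_\cc+Z_\cc T_2T_2^\HH(S_\cc T_1\xi+g_\cc),\label{eq:defect}\\
\phi_\cc(z)&=\frac{\chi_\cc(z)}{\det K_\cc\,\det(\hat A-zI)}.\label{eq:phic}
\end{align}
\end{lemma}
\begin{proof}
We omit the subscript $\cc$. As $W^\HH d=0$, we have $d=(I-VW^\HH)(B+AZT_1\xi)$. By \eqref{eq:biorth}, $(I-VW^\HH)Z=ZT_2T_2^\HH$. Inserting \eqref{eq:arnoldi} gives \eqref{eq:defect}.

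Put $S_{ij}=T_i^\HH ST_j$, $g_i=T_i^\HH g$, $\rho_j=\rho T_j$ and $\hat w=\Sigma_1^{-1/2}W^\HH w$. By \eqref{eq:arnoldi} and \eqref{eq:biorth},
\[
\Sigma_1^{-1/2}\hat A\Sigma_1^{1/2}=S_{11}+\hat w\rho_1,\qquad \Sigma_1^{-1/2}\hat B=g_1+\hat w\gamma.
\]
Consider the matrix
\[
\begin{bmatrix}S_{11}-zI&S_{12}&g_1\\ 0&I&0\\ \rho_1&\rho_2&\gamma\end{bmatrix}.
\]
Adding $\hat w$ times the last row to the first block row and taking a Schur complement shows that its determinant is $\det(\hat A-zI)\phi_\cc(z)$. On the other hand, its product with $\diag(T,1)^\HH K\diag(T,1)$ is
\[
\begin{bmatrix}I-zM_{11}&-zM_{12}&*\\ M_{21}&M_{22}&*\\ 0&0&1\end{bmatrix},
\]
which has determinant $\chi_\cc(z)$. This proves \eqref{eq:phic}.
\end{proof}

The last term of \eqref{eq:defect} involves only the discarded directions $Z_\cc T_2$. We absorb it, and its dual, into the system by setting
\begin{align*}
\tilde A&=A-Z_\cc T_2T_2^\HH S_\cc T_1\Sigma_1^{-1/2}W^\HH-\bigl(Z_\oo U_2U_2^\HH S_\oo U_1\Sigma_1^{-1/2}V^\HH\bigr)^\HH,\\
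\tilde B&=B-Z_\cc T_2T_2^\HH g_\cc,\qquad \tilde C=C-(Z_\oo U_2U_2^\HH g_\oo)^\HH.
\end{align*}
Let $\tilde G$ be the transfer function of this system, which may be complex or unstable. If both tableau matrices are regular, only $A$ is changed.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:abt} with any two schemes and any admissible order $r$.
\begin{itemize}
\item[(a)] There are vectors $v_\cc,v_\oo\in\mathbb C^n$ such that
\begin{equation}\label{eq:factor}
\tilde G(z)-\hat G(z)=\frac{\chi(z)}{\det(zI-\hat A)^2}\;v_\oo^\HH(zI-\tilde A)^{-1}v_\cc.
\end{equation}
Hence $\hat G$ matches $k$ moments of $\tilde G$ at every $k$-fold zero of $\chi$ which is not an eigenvalue of $\hat A$ or $\tilde A$, and it matches $2r-\deg\chi$ Markov parameters of $\tilde G$. If $\chi\equiv0$, then $\hat G=\tilde G$.
\item[(b)] The perturbation satisfies
\begin{gather*}
\|Z_\oo^\HH(\tilde A-A)Z_\cc\|\le\sigma_{r+1}\max\{\|S_\cc\|,\|S_\oo\|\},\\
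\|Z_\oo^\HH(\tilde B-B)\|\le\sigma_{r+1}\|g_\cc\|,\qquad \|(\tilde C-C)Z_\cc\|\le\sigma_{r+1}\|g_\oo\|.
\end{gather*}
The factors next to $\sigma_{r+1}$ do not depend on the system.
\item[(c)] If $r=m_\cc=m_\oo$, then $(\tilde A,\tilde B,\tilde C)=(A,B,C)$ and $\chi=q_\cc q_\oo^\#$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:biorth}, $W^\HH Z_\cc T_2=0$ and $V^\HH Z_\oo U_2=0$. So projecting $(\tilde A,\tilde B,\tilde C)$ with $V$ and $W$ again yields $(\hat A,\hat B,\hat C)$. By Lemma~\ref{lem:defect} the defect of the perturbed system is
\[
d_\cc+(\tilde B-B)+(\tilde A-A)V\hat x=\frac{\chi_\cc(z)}{\det(\hat A-zI)}\,v_\cc,\qquad v_\cc=\frac{(I-VW^\HH)w_\cc}{\det K_\cc}.
\]
The same lemma for the dual system shows that the dual defect is $\chi_\oo(z)v_\oo/\det(\hat A^\HH-zI)$ with $v_\oo=(I-WV^\HH)w_\oo/\det K_\oo$. Now \eqref{eq:err} gives \eqref{eq:factor}, whose right-hand side is $O(z^{\deg\chi-2r-1})$ at infinity. This proves (a).

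For (b) we compute
\[
U^\HH Z_\oo^\HH(A-\tilde A)Z_\cc T=\begin{bmatrix}0&(U_2^\HH S_\oo U_1)^\HH\Sigma_2\\ \Sigma_2T_2^\HH S_\cc T_1&0\end{bmatrix},
\]
$Z_\oo^\HH(B-\tilde B)=U_2\Sigma_2T_2^\HH g_\cc$ and $(C-\tilde C)Z_\cc=g_\oo^\HH U_2\Sigma_2T_2^\HH$, and use $\|\Sigma_2\|=\sigma_{r+1}$. In case (c) the blocks $T_2$ and $U_2$ are empty.
\end{proof}

Parts (a) and (c) with $m_\cc=m_\oo=Ns$ give \cite[Thm.~3.1]{BF20}, where the exclusion of the eigenvalues of $\hat A$ is tacit. If $Z_\oo^\HH Z_\cc=U\Sigma T^\HH$ is regular, the perturbation can also be measured in approximately balanced coordinates. Take the columns of $Z_\cc T\Sigma^{-1/2}$ and a basis of $\ker Z_\oo^\HH$ as the basis of the state space. Then $Z_\cc T=Z_\oo U=[\Sigma^{1/2},0]^\T$, and the definition of $\tilde A$ gives
\[
\|\tilde A-A\|\le\sqrt{\sigma_{r+1}/\sigma_r}\,\max\{\|S_\cc\|,\|S_\oo\|\}.
\]

\subsection{The tableaus and the SVD do not determine the expansion points}
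One might hope for a better polynomial than $\chi$, for which $\tilde G$ can be replaced by $G$. The next theorem excludes this. It applies in particular to all real explicit and all algebraically stable schemes. The proof uses that the reduced system depends on finitely many moments of $G$ only, which is also the basis of data-driven balancing \cite{GGB22,ZSXDS25}.

\begin{theorem}\label{thm:loss}
Use one real scheme for both gramians, and assume that the eigenvalues of $\Lambda$ have nonnegative real part. Let $1\le r<m$ and $\eta\in(0,1)$. Then there are a regular $m\times m$ matrix $\mathbb L$ with $\sigma_{r+1}<\eta\sigma_r$ and a stable transfer function $\hat G$ with the following property.

Let $\pi$ be any real monic polynomial which is nonzero at the finite nodes and positive at the real ones. Then there is a stable minimal system \eqref{eq:lti} for which $Z_\oo^\HH Z_\cc=\mathbb L$, Algorithm~\ref{alg:abt} returns $\hat G$, and the expansion points in $\Real z\ge0$ are exactly the zeros of $\pi$ in this half-plane. The first Markov parameter is not matched.
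\end{theorem}
\begin{proof}
All finite nodes lie in $\Real z\ge0$. We first construct a symmetric system $G_0$ for which $E_0=G_0-\hat G$ is nonzero at the finite nodes and positive at the real ones, and for which $\lim_{z\to\infty}zE_0(z)>0$ if $\infty$ is a node.

By Lemma~\ref{lem:span}, each node $z_j$ has a vector $t_j\ne0$ with $f(\lambda)t_j=1/(z_j-\lambda)$, or $f(\lambda)t_j=1$ if $z_j=\infty$. A proper subspace of $\mathbb C^m$ contains $f(\lambda)^\T$ for finitely many $\lambda$ only. As $r<m$, we can therefore choose $a_1,\dots,a_r>0$ successively such that $t_j,f(-a_1)^\T,\dots,f(-a_r)^\T$ are linearly independent for every $j$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the last $r$ of these vectors. Then $\Pi t_j\ne0$, and we choose $a_{r+1}>0$ with $f(-a_{r+1})\Pi t_j\ne0$ for all $j$. The matrix $F$ with rows $f(-a_1),\dots,f(-a_{r+1})$ has full row rank. The last row of $(FF^\T)^{-1}F$ lies in the row space of $F$ and is orthogonal to its first $r$ rows, so it is a nonzero multiple of $f(-a_{r+1})\Pi$.

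Take $A=-\diag(a_1,\dots,a_{r+1})$ and $B=C^\T=D_\delta\one$ with $D_\delta=\diag(1,\dots,1,\delta)$. Then $Z_\cc=Z_\oo=Z=D_\delta F$. As $\delta\to0$ we have $\sigma_{r+1}/\sigma_r\to0$, and a unit eigenvector $p$ of $ZZ^\T$ for $\sigma_{r+1}$ tends to the last unit vector. So does $\delta D_\delta^{-1}p$. From $D_\delta p=\sigma_{r+1}(FF^\T)^{-1}D_\delta^{-1}p$ we see that $(\delta/\sigma_{r+1})p^\T Z$ tends to the last row of $(FF^\T)^{-1}F$. Fix $\delta>0$ so small that $\sigma_{r+1}<\eta\sigma_r$ and $p^\T Zt_j\ne0$ for all $j$.

The columns of $V=W$ span $p^\perp$, so $d_\cc$ is a multiple of $p$. The factor is determined by $p^\T(zI-A)^{-1}d_\cc=p^\T(zI-A)^{-1}B$. Since $d_\oo^\#=d_\cc^\T$, \eqref{eq:err} yields
\[
E_0(z)=\frac{\bigl(p^\T(zI-A)^{-1}B\bigr)^2}{p^\T(zI-A)^{-1}p}.
\]
The denominator has positive real part for $\Real z\ge0$. By \eqref{eq:Zf}, $Zt_j=(z_jI-A)^{-1}B$ for finite nodes and $Zt_j=B$ for $z_j=\infty$. Hence $E_0$ has the required properties. By continuity they persist, as does $\sigma_{r+1}<\eta\sigma_r$, if we append $m-r-1$ states with new distinct negative eigenvalues and small nonzero entries in $B=C^\T$. Then $Z$ is square and regular by Lemma~\ref{lem:span}. This system defines $G_0$, $\mathbb L=Z^\T Z$ and $\hat G$. The function $\hat G$ is real, and it is stable because $\hat A$ is negative definite.

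Now let $k=\deg\pi$ and $\zeta=(z-1)/(z+1)$, and define the rational function $\psi_0$ by
\[
E_0(z)=\pi(z)(z+1)^{-k-1}\psi_0(\zeta).
\]
The images $\zeta_j$ of the nodes form a conjugation invariant subset of the closed unit disc. At these points $\psi_0$ is analytic and nonzero, and at the real ones it is positive. Hermite interpolation of conjugate branches of $\log\psi_0$ gives a real polynomial $h$ such that $e^h-\psi_0$ vanishes at each $\zeta_j$ to twice the multiplicity of the node. Take a Taylor polynomial of $e^h$ and restore these $2m$ conditions by adding a real polynomial of degree less than $2m$. The correction tends to zero as the Taylor degree grows. We thus obtain a real polynomial $\psi$ which satisfies the same conditions and has no zero in $|\zeta|\le1$. Let \eqref{eq:lti} be a minimal realization of
\[
G(z)=\hat G(z)+\pi(z)(z+1)^{-k-1}\psi(\zeta).
\]
It is real and stable, $G-\hat G$ has the stated zeros, and $z(G-\hat G)\to\psi(1)\ne0$.

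It remains to show that $G$ and $G_0$ lead to the same matrices $Z_\oo^\HH Z_\cc$, $Z_\oo^\HH AZ_\cc$, $Z_\oo^\HH B$ and $CZ_\cc$, since these determine the reduced system. By \eqref{eq:Zf} each entry has the form $C\varphi(A)B$, where $\varphi$ is a polynomial of degree less than $2m$ divided by $q^2$. This number is the sum of the residues of $\varphi G$ in the open left half-plane. By construction $G-G_0$ vanishes at the zeros of $q^2$ with their multiplicities and is $O(z^{2\deg q-2m-1})$ at infinity. So $\varphi\,(G-G_0)$ has no pole in $\Real z\ge0$ and is $O(z^{-2})$. Its residues therefore sum to zero.
\end{proof}

For $\pi=1$ no moment is matched in the closed right half-plane or at infinity. This can be caused by discarding a single, arbitrarily small singular value.

\section{Location of the expansion points}\label{sec:loc}
In view of Theorem~\ref{thm:loss}, statements on the zeros of $G-\hat G$ need further information. Let $r<n$. We apply steps 2 and 3 of Algorithm~\ref{alg:abt} in two settings.
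\begin{itemize}
\item[(S)] The system is symmetric, $A=A^\T$ and $C=B^\T$, and $Z_\cc=Z_\oo=Z$ is real with $\R=AZZ^\T+ZZ^\T A+BB^\T\succeq0$. The quadrature error is measured by
\[
\varepsilon=\tr(-A^{-1}\R)=G(0)-2\textstyle\sum_j\sigma_j=2\tr(\mathcal P-ZZ^\T).
\]
\item[(E)] The system is arbitrary and the factors are exact, $Z_\cc Z_\cc^\HH=\mathcal P$ and $Z_\oo Z_\oo^\HH=\mathcal Q$. We put $\varepsilon=0$.
\end{itemize}
By Lemma~\ref{lem:algstab}, setting (S) includes every algebraically stable scheme with any step sizes. In both settings define
\[
\kappa=2\sum_{j\le r}\frac1{\sigma_j},\qquad \tau=\varepsilon+2\sum_{j>r}\sigma_j,\qquad \vartheta=\kappa\tau+2\sqrt{\kappa\varepsilon}.
\]
Minimality and $r<n$ imply $\tau>0$. We shall assume $\vartheta\le1/8$, which forces $\sigma_r>\sigma_{r+1}$.

We use coordinates with $V=W=[I,0]^\T$, orthonormal ones in (S) and balanced ones in (E). Then $\hat A=A_{11}$ and $A_{22}$ are real and stable, by definiteness or by (F1). Put
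\[
G_2(z)=C_2(zI-A_{22})^{-1}B_2,\qquad \phi(z)=\frac{\det(zI+\hat A)}{\det(zI-\hat A)}.
\]
Thus $G_2$ is the discarded subsystem. The function $\phi$ is a Blaschke product whose $r$ zeros, the eigenvalues of $-\hat A$, are called the \emph{mirrored poles}. For $t<1$ the set $\{|\phi|\le t\}$ is a compact subset of the open right half-plane. We show that $G-\hat G$ is close to $\phi^2G_2$, in terms of
\[
\mathcal E(z)=\frac{\bigl(|\phi(z)|+\frac87\vartheta\bigr)^2}{1-\frac{64}{49}\vartheta}-|\phi(z)|^2.
\]

\subsection{Symmetric systems}
For symmetric systems the deviation can be bounded relative to $|G_2(z)|$, independently of $n$ and of the spectrum of $A$.

\begin{lemma}\label{lem:sym}
In setting (S) let $\vartheta\le1/8$. For $\Real z\ge0$ we have $G_2(z)\ne0$ and
\[
|G-\hat G-\phi^2G_2|\le\sqrt2\,\mathcal E\,|G_2|.
\]
If $Z$ comes from an algebraically stable scheme, then also $|\phi_\cc-\phi|\le\frac87\vartheta$.
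\end{lemma}
\begin{proof}
The columns of $V=W$ are orthonormal eigenvectors of $ZZ^\T$. After orthogonal transformations within the two blocks we may write
\[
-A_{11}=L=\diag(a_j),\quad -A_{22}=\diag(\lambda_i),\quad -A_{21}=Y,\quad B_2=(\eta_i)
\]
and $ZZ^\T=\diag(X_1,X_2)$, where $X_1$ has the eigenvalues $\sigma_1,\dots,\sigma_r$. The definition of $\R$ becomes
\begin{align}
LX_1+X_1L&=B_1B_1^\T-\R_{11},\label{eq:b11}\\
YX_1+X_2Y&=B_2B_1^\T-\R_{21},\label{eq:b21}\\
(\lambda_i+\lambda_k)(X_2)_{ik}&=\eta_i\eta_k-(\R_{22})_{ik}.\label{eq:b22}
\end{align}
Put $\varrho_i=(\R_{22})_{ii}\ge0$. By the block inversion formula, $-A^{-1}$ dominates both $\diag(L^{-1},0)$ and $\diag(0,-A_{22}^{-1})$. Hence $\tr(L^{-1}\R_{11})\le\varepsilon$ and $\sum_i\varrho_i/\lambda_i\le\varepsilon$.

\emph{The discarded block.} The diagonal of \eqref{eq:b22} gives $\varrho_i\le\eta_i^2$ and $\sum_i\eta_i^2/\lambda_i\le\tau$. With $|(\R_{22})_{ik}|\le\sqrt{\varrho_i\varrho_k}$ and the Cauchy-Schwarz inequality we get
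\begin{equation}\label{eq:row}
\sum_k|(X_2)_{ik}\eta_k|\le|\eta_i|\sum_k\frac{\eta_k^2+\sqrt{\varrho_k}\,|\eta_k|}{\lambda_k}\le|\eta_i|\,(\tau+\sqrt{\tau\varepsilon}).
\end{equation}
If some $\eta_i$ were zero, the $i$th rows of $\R_{21}$ and $X_2$ would vanish by semidefiniteness. By \eqref{eq:b21} so would the $i$th row of $Y$, contradicting controllability. Thus all $\eta_i$ are nonzero.

\emph{The retained block.} We use the norm $|y|_*=\|L^{-1/2}y\|$. It satisfies
\begin{equation}\label{eq:norm}
LH+HL=F\succeq0\quad\Longrightarrow\quad|Hy|_*\le\tr(L^{-1}F)\,|y|_*.
\end{equation}
Indeed, $L^{-1/2}HL^{1/2}$ has the entries $\frac{a_k}{a_j+a_k}F_{jk}/\sqrt{a_ja_k}$. So its Frobenius norm is at most that of $L^{-1/2}FL^{-1/2}$, which is at most the trace of this matrix.

Let $\hat P$ solve $L\hat P+\hat PL=B_1B_1^\T$. By \eqref{eq:b11}, $H=\hat P-X_1$ solves the equation in \eqref{eq:norm} with $F=\R_{11}$. In particular $\hat P\succeq X_1$ is regular. With $c=\hat P^{-1}B_1$, the matrix $H=\hat P^{-1}$ solves the same equation with $F=cc^\T$. Therefore
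\begin{equation}\label{eq:ops}
|c|_*^2=2\tr\hat P^{-1}\le\kappa,\qquad|\hat P^{-1}y|_*\le\kappa|y|_*,\qquad|(\hat P-X_1)y|_*\le\varepsilon|y|_*.
\end{equation}
From $L-B_1c^\T=-\hat PL\hat P^{-1}$ we obtain
\[
1-c^\T\hat x=\frac{\det(zI+L-B_1c^\T)}{\det(zI+L)}=\phi(z)=\prod_j\frac{z-a_j}{z+a_j}.
\]
Applying $(zI-L)\hat P^{-1}=\hat P^{-1}(zI+L)-cc^\T$ to $\hat x$ now gives $\hat P^{-1}\hat x=\phi\,(zI-L)^{-1}c$. For $\Real z\ge0$ we have $|\phi(z)/(z-a_j)|\le1/a_j$, and hence
\begin{equation}\label{eq:eval}
|y^\T\hat P^{-1}\hat x|\le|y|_*|c|_*\le\sqrt\kappa\,|y|_*.
\end{equation}

\emph{The coupling.} Write the $i$th rows of $Y$ and $\R_{21}$ as $\eta_iy_i^\T$ and $\eta_iu_i^\T$. Since $(\R_{21})_{ij}^2\le\varrho_i(\R_{11})_{jj}$, we have $|u_i|_*^2\le\varepsilon$. By \eqref{eq:b21},
\begin{equation}\label{eq:ni}
n_i:=\hat Py_i-B_1=(\hat P-X_1)y_i-u_i-\sum_k\frac{(X_2)_{ik}\eta_k}{\eta_i}\,y_k.
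\end{equation}
For an algebraically stable scheme we add an index $i=0$. Let $u_0=V^\T u$ with $u$ from Lemma~\ref{lem:algstab}, and let $y_0=X_1^{-1}(B_1-u_0)$. Then $u_0u_0^\T\preceq\R_{11}$, so $|u_0|_*^2\le\varepsilon$, and \eqref{eq:ni} holds for $i=0$ with the sum omitted. In the basis of Algorithm~\ref{alg:abt}, \eqref{eq:biorth} gives $y_0^\T=-\rho T_1\Sigma_1^{-1/2}$. Hence $\phi_\cc=1-y_0^\T\hat x$.

Put $\delta=\sqrt\kappa\max_i|n_i|_*$. From $y_i=c+\hat P^{-1}n_i$ and \eqref{eq:ops} we get $|y_i|_*\le\sqrt\kappa\,(1+\delta)$. Then \eqref{eq:ni}, \eqref{eq:row} and \eqref{eq:ops} yield
\[
\delta\le\sqrt{\kappa\varepsilon}+\kappa(\varepsilon+\tau+\sqrt{\tau\varepsilon})(1+\delta)\le\vartheta(1+\delta),
\]
where the last step uses $\sqrt{\kappa\varepsilon}+\sqrt{\kappa\tau}\le1$. Thus $\delta\le\frac87\vartheta\le\frac17$. By \eqref{eq:eval},
\begin{equation}\label{eq:close}
|1-y_i^\T\hat x-\phi|=|n_i^\T\hat P^{-1}\hat x|\le\delta.
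\end{equation}
For $i=0$ this is the claim on $\phi_\cc$. From now on $i\ge1$.

\emph{The error.} Let $\Theta=\diag((z+\lambda_i)^{-1/2})$, $v=\Theta(B_2-Y\hat x)$ and $\Gamma=\Theta Y(zI+L)^{-1}Y^\T\Theta$. Then \eqref{eq:errblock} reads $G-\hat G=v^\T(I-\Gamma)^{-1}v$. Since $|z+a|\ge a$ for $a>0$,
\[
\|\Gamma\|\le\sum_i\frac{\eta_i^2}{\lambda_i}|y_i|_*^2\le\kappa\tau(1+\delta)^2\le\tfrac{64}{49}\vartheta.
\]
Put $\Xi=\sum_i\eta_i^2/|z+\lambda_i|$. The entries of $B_2-Y\hat x$ are $\eta_i(1-y_i^\T\hat x)$, so \eqref{eq:close} gives
\[
\|v\|^2\le(|\phi|+\delta)^2\,\Xi,\qquad|v^\T v-\phi^2G_2|\le\bigl((|\phi|+\delta)^2-|\phi|^2\bigr)\Xi.
\]
Together with $|G-\hat G-v^\T v|\le\|v\|^2\|\Gamma\|/(1-\|\Gamma\|)$ this shows $|G-\hat G-\phi^2G_2|\le\mathcal E\,\Xi$. Finally, the terms $\eta_i^2/(z+\lambda_i)$ of $G_2$ lie in one closed quadrant, so $0<\Xi\le\sqrt2\,|G_2|$.
\end{proof}

\subsection{Nonsymmetric systems}
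Without symmetry we work with the cross gramian, for which we need a technical lemma.

\begin{lemma}\label{lem:cross}
Let $(A,B,C)$ be a real stable single-input single-output system with cross gramian $\mathcal X$, and let $\tau_0$ be twice the sum of its Hankel singular values. Then
\[
|C\mathcal X^k(zI-A)^{-1}\mathcal X^lB|\le\tau_0^{k+l+1}\qquad\text{for }\Real z\ge0\text{ and }k,l\ge0.
\]
\end{lemma}
\begin{proof}
For a real, proper and stable rational function $\psi$ put $G_\psi(z)=C(zI-A)^{-1}\psi(-A)B$, and let $\|\psi\|_\infty$ be the supremum of $|\psi|$ on $\Real z\ge0$. The function $(zI-A)^{-1}(\psi(-z)I-\psi(-A))B$ is strictly proper and has no pole in $\Real z\le0$. So $(zI-A)^{-1}\psi(-A)B$ is the stable part of $\psi(-z)(zI-A)^{-1}B$. Taking the stable part is an orthogonal projection in $L^2(i\mathbb R)$. By Parseval's identity the controllability gramian of $(A,\psi(-A)B)$ is therefore at most $\|\psi\|_\infty^2\mathcal P$. Now (F2) gives $\|G_\psi\|_\infty\le\tau_0\|\psi\|_\infty$.

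The integral defining $\mathcal X$ shows that $\mathcal X\psi(-A)B=G_\psi(-A)B$ and $C\psi(-A)\mathcal X=CG_\psi(-A)$. Let $\psi_0=1$ and $\psi_{l+1}=G_{\psi_l}$. By induction $\mathcal X^lB=\psi_l(-A)B$, $C\mathcal X^l=C\psi_l(-A)$ and $\|\psi_l\|_\infty\le\tau_0^l$. The function to be estimated is $G_{\psi_k\psi_l}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:gen}
In setting (E) let $\vartheta\le1/8$. Then $|G-\hat G-\phi^2G_2|\le\mathcal E\,\tau$ for $\Real z\ge0$.
\end{lemma}
\begin{proof}
By (F3), $\mathcal X^2=\diag(\sigma_j^2)$. As $\mathcal X$ commutes with its square and $\sigma_r>\sigma_{r+1}$, we have $\mathcal X=\diag(X_1,X_2)$, and $X_i$ is the cross gramian of $(A_{ii},B_i,C_i)$. Put $B'=X_1^{-1}B_1$ and $C'=C_1X_1^{-1}$. The system $(A_{11},B',C')$ has the cross gramian $X_1^{-1}$, so by (F3) its Hankel singular values are $1/\sigma_1,\dots,1/\sigma_r$. By Lemma~\ref{lem:cross} the functions
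\[
p_{kl}=C_2X_2^k(zI-A_{22})^{-1}X_2^lB_2,\qquad h_{kl}=C'X_1^{-k}(zI-A_{11})^{-1}X_1^{-l}B'
\]
satisfy $|p_{kl}|\le\tau^{k+l+1}$ and $|h_{kl}|\le\kappa^{k+l+1}$. Note that $p_{00}=G_2$ and $\kappa\tau=\vartheta$. The off-diagonal blocks of the equation for $\mathcal X$ give the convergent series
\[
A_{21}=-\sum_{k\ge0}(-X_2)^kB_2C'X_1^{-k},\qquad A_{12}=-\sum_{k\ge0}X_1^{-k}B'C_2(-X_2)^k.
\]
Hence $B_2+A_{21}\hat x=\sum_{k\ge0}\alpha_kX_2^kB_2$ with $\alpha_0=1-C'\hat x$ and $\alpha_k=(-1)^{k+1}C'X_1^{-k}\hat x$ for $k\ge1$.

From $A_{11}+B_1C'=-X_1A_{11}X_1^{-1}$ we get $\alpha_0=\phi$. Applying $(zI+A_{11})X_1^{-1}=X_1^{-1}(zI-A_{11})-B'C'$ to $\hat x$ gives $X_1^{-1}\hat x=\phi\,(zI+A_{11})^{-1}B'$. So $\alpha_k(z)=\pm\phi(z)h_{k-1,0}(-z)$ for $k\ge1$, and $|\alpha_k|\le\kappa^k$ on the imaginary axis. As $\alpha_k$ is stable and strictly proper, the bound extends to $\Real z\ge0$. The same argument for the transposed system gives
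\[
C_2+C_1(zI-A_{11})^{-1}A_{12}=\sum_{k\ge0}\alpha_k'C_2X_2^k,\qquad\alpha_0'=\phi,\qquad|\alpha_k'|\le\kappa^k.
\]
In particular, $\sum_{k\ge1}|\alpha_k|\tau^k$ and $\sum_{k\ge1}|\alpha'_k|\tau^k$ are at most $\vartheta/(1-\vartheta)\le\frac87\vartheta$.

Let $\tilde p_{kl}=C_2X_2^k\Delta^{-1}X_2^lB_2$, so that \eqref{eq:errblock} reads $G-\hat G=\sum_{k,l}\alpha_k'\tilde p_{kl}\alpha_l$. Inserting the two series into
\[
\Delta^{-1}=(zI-A_{22})^{-1}\bigl(I+A_{21}(zI-A_{11})^{-1}A_{12}\Delta^{-1}\bigr)
\]
yields $\tilde p_{kl}=p_{kl}+\sum_{i,j}(-1)^{i+j}p_{ki}h_{ij}\tilde p_{jl}$. For fixed $z$ the number $\mu=\sup_{k,l}|\tilde p_{kl}|/\tau^{k+l+1}$ is finite, because $X_2$ has spectral radius $\sigma_{r+1}<\tau$. With $\vartheta'=\vartheta/(1-\vartheta)^2\le\frac{64}{49}\vartheta$ we obtain $\mu\le1+\vartheta'\mu$, and then
\[
|\tilde p_{kl}-p_{kl}|\le\frac{\vartheta'}{1-\vartheta'}\,\tau^{k+l+1}.
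\]
Summing over $k$ and $l$ gives
\[
|G-\hat G-\phi^2p_{00}|\le\tau\Bigl(\bigl(|\phi|+\tfrac87\vartheta\bigr)^2-|\phi|^2+\frac{\vartheta'}{1-\vartheta'}\bigl(|\phi|+\tfrac87\vartheta\bigr)^2\Bigr)\le\mathcal E\,\tau.\qedhere
\]
\end{proof}

\subsection{Counting the expansion points}
Rouché's theorem turns these estimates into exact counts.

\begin{theorem}\label{thm:loc}
Let $r<n$.
\begin{itemize}
\item[(a)] In setting (S) let $\vartheta\le1/8$. Then there are exactly $2r$ expansion points in $\Real z\ge0$, and all of them lie in
\[
\Omega=\{z:|\phi(z)|<6\vartheta\}.
\]
A connected component of $\Omega$ with $k$ mirrored poles contains exactly $2k$ expansion points. If $Z$ comes from an algebraically stable scheme, it also contains exactly $2k$ truncated nodes.
\item[(b)] In setting (E) let $0<\nu\le1$ and $\vartheta\le\nu/8$. Let $\Omega_0$ be a connected component of $\{z:|\phi(z)|<4\vartheta/\nu\}$ on which $|G_2|\ge\nu\tau$. If $\Omega_0$ contains $k$ mirrored poles, then it contains exactly $2k$ expansion points. The same set $\Omega_0$ contains exactly $2k$ expansion points of the reduced system of Algorithm~\ref{alg:abt} whenever $Z_\cc Z_\cc^\HH$ and $Z_\oo Z_\oo^\HH$ are sufficiently close to $\mathcal P$ and $\mathcal Q$.
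\end{itemize}
\end{theorem}
\begin{proof}
(a) If $|\phi|\ge6\vartheta$, then
\[
\mathcal E\le\Bigl(\frac{49}{41}\cdot\frac{25^2}{21^2}-1\Bigr)|\phi|^2=\frac{256}{369}\,|\phi|^2<\frac{|\phi|^2}{\sqrt2}.
\]
By Lemma~\ref{lem:sym}, $|G-\hat G-\phi^2G_2|<|\phi^2G_2|$ at all points of the closed right half-plane outside $\Omega$. So $G-\hat G$ has no zero there. By Rouché's theorem it has as many zeros in each component of $\Omega$ as $\phi^2G_2$, and $G_2$ has none. For an algebraically stable scheme we also have $|\phi_\cc-\phi|<|\phi|$ on the boundary of $\Omega$. By \eqref{eq:phic} the component then contains $k$ zeros of $\chi_\cc$, and $\chi=\chi_\cc^2$.

(b) On the boundary of $\Omega_0$ we have $8\vartheta=2\nu|\phi|$, and so
\[
\mathcal E\le\Bigl(\frac{(7+2\nu)^2}{49-8\nu}-1\Bigr)|\phi|^2\le\frac{40}{41}\,\nu|\phi|^2.
\]
By Lemma~\ref{lem:gen}, $|G-\hat G-\phi^2G_2|<|\phi^2G_2|$ there, and Rouché's theorem gives the count. In Algorithm~\ref{alg:abt}, $VW^\HH$ is the spectral projector of $Z_\cc Z_\cc^\HH Z_\oo Z_\oo^\HH$ for its $r$ largest eigenvalues, and it determines $\hat G$. Because of the gap it depends continuously on the approximate gramians near $(\mathcal P,\mathcal Q)$. The reduced transfer functions thus converge uniformly near the closure of $\Omega_0$, and the strict inequality persists.
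\end{proof}

The hypothesis of (a) can be checked from the computed singular values and one linear solve for $G(0)$. In (b), the bound $|G_2|\le\tau$ always holds by (F2), so $\nu$ is the fraction of this bound which $|G_2|$ reaches near the mirrored poles in question.

\section{Connection to other methods}\label{sec:connect}
\subsection{Inexact and restarted Krylov methods}
The form of Theorem~\ref{thm:main}, exact interpolation of a perturbed system, follows Beattie, Gugercin and Wyatt \cite{BGW12}. They use it for inexact solves at prescribed points, whereas here the points move and have to be identified. Compressing an Arnoldi type relation such as \eqref{eq:arnoldi} is familiar from implicit restarts, which Jaimoukha and Kasenally \cite{JK97} combine with balanced truncation. For exact gramians a partitioned Sylvester equation related to \eqref{eq:defect} appears in \cite{ZSXS24}, where the coupling block is neglected.

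\subsection{The ADI iteration and balanced POD}
For shifts closed under conjugation, the ADI iteration produces a real gramian approximation with a positive semidefinite residual of rank at most one \cite{BF19}. For symmetric systems it thus falls under setting (S), and so does exact balanced truncation. Balanced POD with backward Euler snapshots and the step sizes as weights is also covered. The embedding of general balanced POD in \cite[Sec.~4.1]{BF20} uses zero weights, which are excluded both in \cite[Thm.~3.1]{BF20} and here.

\subsection{$\mathcal H_2$-optimal reduction}
An $\mathcal H_2$-optimal reduced system with simple poles matches two moments at each mirrored pole \cite{GAB08}. Under the assumptions of Theorem~\ref{thm:loc}, balanced truncation has two exact expansion points for each mirrored pole, displaced as described there. Without any lower bound on $G_2$, Lemma~\ref{lem:gen} still gives
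\[
|G(z)-\hat G(z)|\le\tfrac{64}{41}\,\kappa^2\tau^3
\]
at every mirrored pole $z$ of an exact balanced truncation with $\kappa\tau\le1/8$. This bound is cubic in the discarded singular values and quantifies the observation of \cite{ZSXS24}.

\section{Examples}\label{sec:ex}
The trapezoidal rule has $\Lambda=\left[\begin{smallmatrix}0&0\\1/2&1/2\end{smallmatrix}\right]$ and $\beta=\tilde\beta=[\frac12,\frac12]^\T$, so that $\mathcal H_j=[h_{j-1},h_j]$. For $N\ge2$ columns are repeated, and \cite[Thm.~3.1]{BF20} does not apply. The entries of $f$ span the same space as the functions $\prod_{i\le j}(2+\omega_i\lambda)/(2-\omega_i\lambda)$, $j=0,\dots,N$. Thus $m=N+1$, and the nodes are $2/\omega_1,\dots,2/\omega_N$ and $\infty$. Suppose the scheme is used for both gramians and $r=\rank(Z_\oo^\HH Z_\cc)=N+1$. By Theorem~\ref{thm:main}, two Markov parameters are matched, as are two moments at each $2/\omega_j$ which is not an eigenvalue of $\hat A$.

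The level $6\vartheta$ in Theorem~\ref{thm:loc}(a) cannot be lowered to $\vartheta/4$. Take $n=2$, $r=1$ and the balanced symmetric system with $A_{ij}=-B_iB_j/(\sigma_i+\sigma_j)$, with exact factors. Put $a=B_1^2/(2\sigma_1)$. By \eqref{eq:errblock} there is a double expansion point at
\[
z_0=a\,\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2},\qquad\text{and}\qquad|\phi(z_0)|=\frac{\sigma_2}{\sigma_1}=\frac\vartheta4.
\]

The square root in $\vartheta$ is needed as well. Apply one step of the implicit midpoint rule with $\omega_1=2/z_0$ to $G(z)=1/(z+1)+t/(z+2)$, $t>0$, and take $r=1$. By Theorem~\ref{thm:main}, $z_0$ is a double expansion point. Put $\theta=|z_0-1|/(z_0+1)$. As $t\to0$ we have $|\phi(z_0)|\to\theta$, $\sigma_1\to(1-\theta^2)/2$ and $\varepsilon=\tau\to\theta^2$. For small $\theta$ the displacement $\theta$ is therefore of the order $\sqrt{\kappa\varepsilon}$, while $\kappa\tau$ is of the order $\theta^2$.

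Finally, some bound on $\vartheta$ is necessary even for exact balanced truncation of a symmetric system. Let $r=1$ and
\[
G(z)=\frac2{z+1}+\sum_{k=1}^3\frac{t^k}{z+t^k},\qquad A=-\diag(1,t,t^2,t^3),
\]
where $B=C^\T$ has positive entries $B_0,\dots,B_3$. As $t\to\infty$, $\mathcal P\to\diag(1,\frac12,\frac12,\frac12)$, so $\sigma_1\to1$ and $\vartheta\to6$. Let $p$ be the positive unit eigenvector of $\mathcal P$ for $\sigma_1\ge1$, and put $x_k=B_kp_k$ and $x=\sum_kx_k$. We have $x_0\le\sqrt2$, and for $k\ge1$ the eigenvalue equation gives
\[
x_k\le\sigma_1x_k=\sum_l\frac{t^k}{t^k+t^l}\,x_l\le\sum_{l<k}x_l+\frac{x_k}2+\frac xt.
\]
Hence $x\le27\sqrt2+26x/t$, and $x$ stays bounded. The reduced system is $\hat G(z)=2\sigma_1a/(z+a)$ with $a=x^2/(2\sigma_1)$. For large $t$ we have $a\le t$ and $2\sigma_1<3/\sqrt2$. For $\Real z\ge0$ the terms of $G$ lie in one quadrant, and $\lambda/|z+\lambda|$ is nondecreasing in $\lambda>0$. Therefore
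\[
|G(z)|\ge\frac3{\sqrt2}\,\frac a{|z+a|}>|\hat G(z)|,
\]
and the closed right half-plane contains no expansion point.

\section{Conclusion}
After truncation of the SVD, the nodes of the Butcher tableaus give way to the zeros of $\chi$. Poles excepted, these are exact expansion points for an explicitly perturbed system. For the original system the tableaus and the SVD alone do not determine the expansion points. For symmetric systems, algebraically stable schemes and $\vartheta\le1/8$, the truncated nodes give the exact number of expansion points in the right half-plane and their position up to the components of $\Omega$.

The best threshold for $\vartheta$ which guarantees $2r$ expansion points in the right half-plane lies between $1/8$ and $6$, and we have not determined it. For nonsymmetric systems we have not quantified the quadrature accuracy required in Theorem~\ref{thm:loc}(b). Systems with several inputs and outputs also remain to be treated.

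\end{document}
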